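# The Price in Accuracy of Weighted Deep Ensembles Under Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted deep ensemble averages the class probabilities of several networks, with simplex weights that minimize validation cross-entropy. It has been claimed that this ensemble inherits the excess misclassification rate of its best member. We show that the claim fails with two members, and we determine the guarantee that does hold. With $C$ classes, the ensemble asymptotically errs at most $2+\sqrt{2C/(C+1)}$ times as often as any calibrated member, whatever the other members are. This constant is exact: it is approached by three members whose only defect is that each omits variables. The bound has a finite-sample form, logarithmic in the number of members, and a version for overconfident networks. Changing the loss does not remove the factor. In a class of smooth, strictly convex criteria, the smallest factor is $4/(3-\sqrt2)$, and the Brier score attains it for every $C$. Leaving the convex hull does remove it. A one-parameter correction, fitted on $n$ further observations, matches the accuracy of the best member up to $O(\sqrt{\log(2M)/n})$ in expectation for $M$ members. It raises the root mean squared error by at most $6/\sqrt n$ and needs no calibration.

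## 1 Introduction

A classifier is usually fitted by cross-entropy and judged by accuracy. For a well-specified model, a small excess cross-entropy forces a small excess misclassification rate (Zhang, 2004; Bartlett et al., 2006). Under misspecification the excess cross-entropy does not vanish, and the two criteria can rank models differently.

This matters for the method of *Weighted Deep Ensemble Under Misspecification*, which we cite as WDE. That paper combines possibly misspecified networks by validation-risk minimization (VRM) over the simplex. Its Theorems 1 and 3 concern the $L^2$ error. Its Theorem 2 states that if one of $M$ candidates has excess misclassification rate $O_p(S)$, then the cross-entropy ensemble has excess rate $O_p(S+\sqrt{\log(M)/n})$. The proof infers a small excess cross-entropy from a small excess misclassification rate. This reverses the implication above, and the statement is false.

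The underlying question remains: how much accuracy can be lost by putting a good classifier into an optimally weighted ensemble? We answer it for calibrated classifiers, which include the population targets of the variable misspecification studied in WDE. Our contributions are the following.

(1) We give a two-candidate counterexample to Theorem 2 of WDE. In it, no weight vector has both the $L^2$ rate and the misclassification rate of the best candidates.

(2) We prove that the worst-case ratio between the error of the cross-entropy ensemble and that of a calibrated member is exactly $2+\sqrt{2C/(C+1)}$. For a member with error $\epsilon$, comparing the two losses gives only a ratio of order $\log(C/\epsilon)$. We also find the exact ratio for a family of robust losses and for the Brier score, which is optimal among the losses satisfying Condition 1 below.

(3) We construct a correction that has the misclassification guarantee claimed in WDE and keeps the ensemble's root mean squared error up to $6/\sqrt n$. It uses a second validation sample and works for arbitrary candidates and any number of classes.

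## 2 Related Work

**Ensemble learning.** VRM is a form of stacking (Wolpert, 1992; Breiman, 1996). Its optimality for convex aggregation under squared loss is known (Lecué, 2013; Bellec, 2019). Those results evaluate the ensemble by the loss that chose its weights. For hard majority votes, the error is at most twice the weighted mean error of the members, and Masegosa et al. (2020) give second-order bounds. We borrow their idea of bounding the error by a quadratic form in the weights.

**Surrogate losses under misspecification.** Convex surrogates can select very inaccurate linear classifiers (Long & Servedio, 2010). Ben-David et al. (2012) rank surrogates by their worst-case error relative to the best margin error, and show that the hinge loss is optimal within a factor of two. Our price is an analogue of their error guarantee, with a calibrated benchmark and exact constants.

**Calibrated predictors.** The closest earlier result is that of Peng, Garg and Kleinberg (2024). For two classes, a fixed deterministic rule for combining calibrated predictions is sometimes less accurate than every member, unless it essentially always defers to one of them. Their theorem is qualitative and does not cover learned weights. Kumar et al. (2022) obtain positive results under conditional independence. Our three-member example uses a chain of overlapping beliefs, a device familiar from Rubinstein (1989). The first-order condition we use for cross-entropy is that of log-optimal portfolios (Bell & Cover, 1980).

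**One predictor for several losses.** Omnipredictors compete with a class under many losses at once (Gopalan et al., 2022). For two classes, Okoroafor et al. (2025) obtain excess risks of order $n^{-1/2}$ up to logarithms, which is $n^{-1/4}$ on the $L^2$ scale. Our correction treats two losses, with remainder $n^{-1/2}$ on that scale and no dependence on $C$. Improving a model where it disagrees with another is also the idea behind Roth et al. (2023).

## 3 Methodology

### 3.1 Problem setup

Let $Y\in\{1,\dots,C\}$ with $C\ge2$, and let $f_0(X)$ be the vector of conditional class probabilities. Write $e_y$ for the $y$th unit vector, $|\cdot|$ for the Euclidean norm, and $\|f\|^2=\mathbb E|f(X)|^2$.

A *predictor* $f$ returns a probability vector $f(x)$ and a label $\hat y_f(x)$ at which this vector is largest. All results hold for any handling of ties. Put
$$\operatorname{err}(f)=\mathbb P(\hat y_f(X)\ne Y),\qquad R_{0/1}(f)=\operatorname{err}(f)-\operatorname{err}(f_0).$$

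**Weight choice criterion.** We condition on the training data, so the candidates $f_1,\dots,f_M$ are fixed. Their entries are strictly positive, as softmax outputs are, but no uniform lower bound is assumed. For $w$ in the simplex $\mathcal W$, let $f_w=\sum_m w_mf_m$. With $\mathbb E_n$ the average over $n$ independent validation observations, VRM selects
$$\hat w\in\arg\min_{w\in\mathcal W}\mathbb E_n\,\ell(f_w(X),Y).$$
The two main losses are cross-entropy, $\ell(p,y)=-\log p_y$, and the Brier score, $\ell(p,y)=|e_y-p|^2$.

### 3.2 Misspecification and accuracy

**Definition 1** (Calibration). *A predictor $f$ is calibrated if $\mathbb P(Y=y\mid f(X))=f_y(X)$ for all $y$.*

The conditional law of $Y$ given any subset of the features, or any representation of them, is calibrated. Hence a model whose only defect is variable misspecification is calibrated.

**Example.** Let $C=2$ and $0<\gamma\le1/100$, and let $X$ be uniform on four points. The probabilities of class 1 are as follows.

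| | $x_1$ | $x_2$ | $x_3$ | $x_4$ |
|---|---|---|---|---|
| $f_0$ | $\frac12+3\gamma$ | $\frac12-\gamma$ | $0.9$ | $0.7$ |
| $f_1$ | $\frac12+\gamma$ | $\frac12+\gamma$ | $0.9$ | $0.7$ |
| $f_2$ | $\frac12+3\gamma$ | $\frac12-\gamma$ | $0.8$ | $0.8$ |

Each candidate fails to distinguish one pair of points, and both are calibrated.

**Proposition 1.** *In this example $\|f_1-f_0\|=2\gamma$ and $R_{0/1}(f_2)=0$, but every $w\in\mathcal W$ satisfies*
$$\|f_w-f_0\|\ge1/20\qquad\text{or}\qquad R_{0/1}(f_w)=\gamma/2.$$
*For cross-entropy VRM, $R_{0/1}(f_{\hat w})=\gamma/2$ with probability tending to one.*

For fixed $\gamma$, this contradicts Theorem 2 of WDE with $S=0$. For $\gamma=n^{-1/4}$, it shows that no choice of weights has both $L^2$ error $O(\gamma)$ and excess misclassification rate $O(n^{-1/2})$. Since excess error is not inherited, we compare total errors.

**Definition 2** (Price). *The price $\Pi_C(\ell)$ is the infimum of the constants $K$ such that*
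$$\operatorname{err}(f_{\hat w})\le K\operatorname{err}(f_m)+o_p(1)\qquad(n\to\infty)$$
*for every distribution, every finite set of candidates, and every calibrated candidate $f_m$ in that set.*

The other candidates may be misspecified in any way.

### 3.3 The exact price

**Condition 1.** *(i) The loss is nonnegative, $\ell(\cdot,y)$ is continuous on $\{p:p_y>0\}$, and $\kappa\sup\{\ell(p,y):p_y\ge\kappa\}\to0$ as $\kappa\to0$. (ii) There is a decreasing, strictly convex, continuously differentiable $\varphi$ on $(0,1]$ such that $\ell(p,y)=\varphi(p_y)$ whenever $p_y>0$ and $p$ has at most two nonzero entries.*

Define the slope ratio
$$\theta=\varphi'(1)/\varphi'(1/2)\in[0,1).$$
The Brier score has $\theta=0$ and cross-entropy has $\theta=1/2$. Generalized cross-entropy, $(1-p_y^r)/r$ with $0<r<1$ (Zhang & Sabuncu, 2018), has $\theta=2^{r-1}$.

For an integer $k\ge2$, with either $k=2$ or $\theta\ge1/2$, put
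$$t_*=\sqrt{\frac{1+(k-1)\theta}{k}},\qquad \frac1\lambda=1-\frac{2k}{k-1}(1-t_*)^2,\qquad K(k,\theta)=1+(1+2\theta)\lambda. \tag{1}$$

**Theorem 1.** *Let $C\ge2$ and suppose Condition 1 holds.*

*(i) If $\ell(p,y)=\varphi(p_y)$ for all $p$ and $s\varphi'(s)$ is nonincreasing, then $\theta\ge1/2$ and $\Pi_C(\ell)=K(C,\theta)$. In particular,*
$$\Pi_C(\text{cross-entropy})=2+\sqrt{\frac{2C}{C+1}}.$$

*(ii) Every loss satisfying Condition 1 has*
$$\Pi_C(\ell)\ge K(2,\theta)=\frac{4}{3-\sqrt{2+2\theta}}.$$

*(iii) The Brier score has price $4/(3-\sqrt2)$ for every $C$, the smallest possible under Condition 1.*

*The lower bounds hold in the following form. For each $K$ below the stated value, there is a finitely supported law of $(X_1,X_2,X_3,Y)$, with $f_0$ bounded away from 0 and 1, for which the three candidates $f_m=\mathbb P(Y=\cdot\mid X_m)$ satisfy $\operatorname{err}(f_3)>0$ and*
$$\mathbb P\{\operatorname{err}(f_{\hat w})>K\operatorname{err}(f_3)\}\to1.$$

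In the construction, two candidates are certain on easy inputs and nearly undecided on hard ones. Each is right on about half of the hard inputs, yet their average is wrong on almost all of them. The third candidate is more accurate, but some of its errors are confident, so VRM gives it almost no weight.

A loss with $\theta>0$ also penalizes the third candidate to first order for its slight hesitation on easy inputs. This is why cross-entropy pays more than the Brier score.

### 3.4 Finite-sample error bounds

Trained networks are only approximately calibrated, and $M$ may grow with $n$. The next result allows both. For $0<\delta<1$, let
$$\tau=\sqrt{2\log(2M/\delta)/n}.$$

**Theorem 2.** *Let $\ell$ be cross-entropy or the Brier score. Fix a candidate $f_m$ and a calibrated predictor $f^*$. With probability at least $1-\delta$,*
$$\sqrt{\operatorname{err}(f_{\hat w})}\le\sqrt{\Pi_C(\ell)\operatorname{err}(f^*)+4\|f_m-f^*\|}+10\tau.$$

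If $f_m$ is calibrated, take $f^*=f_m$. The error ratio is then at most $\Pi_C(\ell)+o_p(1)$ as soon as $\operatorname{err}(f_m)\gg\log(2M)/n$. Under variable misspecification, take $f^*$ to be the conditional law of $Y$ given the features that $f_m$ uses.

Deep networks tend to be overconfident (Guo et al., 2017), and overconfidence does not harm the bound. Let $T=\max_yf_{m,y}(X)$ and $\alpha=\mathbb P(\hat y_{f_m}(X)=Y\mid T)$.

**Corollary 1** (Overconfident networks). *For cross-entropy and any fixed candidate $f_m$, with probability at least $1-\delta$,*
$$\sqrt{\operatorname{err}(f_{\hat w})}\le\sqrt{(2+\sqrt2)\{\operatorname{err}(f_m)+\mathbb E(\alpha-T)_+\}}+10\tau.$$

The term $\mathbb E(\alpha-T)_+$ is at most the expected calibration error $\mathbb E|\alpha-T|$, and it vanishes if $\alpha\le T$. By Theorem 1, no constant below $2+\sqrt2$ works for all $C$.

### 3.5 Removing the price

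Proposition 1 shows that a remedy must leave the convex hull of the candidates. One extra parameter is enough.

**Swap correction.** Let $f$ and $f'$ be predictors with labels $a=\hat y_f(X)$ and $b=\hat y_{f'}(X)$. Let $U=f_a(X)-f_b(X)\in[0,1]$. For a threshold $u$, define $f^u$ as follows.

- If $U\le u$, exchange entries $a$ and $b$ of $f(X)$ and report the label $b$.
- If $U>u$, keep $f(X)$ and the label $a$.

Choose $\hat u\in\{-1,U_1,\dots,U_n\}$ to minimize the number of validation errors, and set $\tilde f=f^{\hat u}$.

**Theorem 3.** *For any distribution, any $C$, and any predictors $f,f'$ fixed independently of the $n$ observations,*
$$\mathbb E\operatorname{err}(\tilde f)\le\min\{\operatorname{err}(f),\operatorname{err}(f')\}+\frac3{\sqrt n},\qquad \big(\mathbb E\|\tilde f-f_0\|^2\big)^{1/2}\le\|f-f_0\|+\frac6{\sqrt n}.$$

The threshold is chosen by accuracy alone. The second inequality holds because a threshold that maximizes validation accuracy can never increase the validation Brier score.

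**Corollary 2** (Corrected ensemble). *Take independent validation samples $\mathcal D_1,\mathcal D_2$ of size $n$. On $\mathcal D_1$, compute weights $\hat w$ by any rule and select the candidate $f'$ with the fewest errors. On $\mathcal D_2$, apply the swap correction to $f_{\hat w}$ and $f'$. Then*
$$\mathbb E R_{0/1}(\tilde f)\le\min_mR_{0/1}(f_m)+\sqrt{\frac{\log M}{2n}}+\frac3{\sqrt n},$$
$$\big(\mathbb E[\|\tilde f-f_0\|^2\mid\mathcal D_1]\big)^{1/2}\le\|f_{\hat w}-f_0\|+\frac6{\sqrt n}.$$

The first inequality gives the conclusion of Theorem 2 of WDE, with leading constant one. The second preserves asymptotic optimality. Indeed, let $\xi=\min_w\|f_w-f_0\|^2$. If $n\xi\to\infty$ and $\|f_{\hat w}-f_0\|^2/\xi\to1$ in probability, then the conditional mean risk of $\tilde f$ is at most $(1+o_p(1))\xi$. All proofs are in Appendix A.

## 4 Numerical Results

Table 1 evaluates the formulas of Theorem 1. No simulation is involved.

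Table 1: Exact price in accuracy of each weight choice criterion.

| Criterion | $\theta$ | $C=2$ | $C=10$ | $C=1000$ |
|---|---|---|---|---|
| Brier score | $0$ | 2.522 | 2.522 | 2.522 |
| Cross-entropy | $0.5$ | 3.155 | 3.348 | 3.414 |
| Generalized cross-entropy, $r=0.7$ | $0.812$ | 3.649 | 3.671 | 3.677 |

These are worst-case values. Our examples approach them as the error rates tend to zero, and they do not describe typical data.

## 5 Conclusion

Optimal validation weights do not preserve the accuracy of the best network. Relative to a calibrated member, cross-entropy weighting can multiply the error by $2+\sqrt{2C/(C+1)}$ in the limit, and by no more. The Brier score lowers this factor as far as any loss satisfying Condition 1 can, and the swap correction removes it. We have not determined the exact worst case at a fixed positive error rate, or for ensembles of exactly two calibrated members.

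## A Proof of Theorems

Write $P_m=f_{m,Y}(X)$ and $P_w=\sum_mw_mP_m$ for the probabilities given to the true label. If $f_w$ errs, then $P_w\le1/2$.

We first record some algebra for (1). In both permitted cases, $1/\sqrt2\le t_*<1$. Since $1-t_*^2=(k-1)(1-\theta)/k$,
$$\frac1\lambda=1-2(1-\theta)\frac{1-t_*}{1+t_*}>\theta. \tag{2}$$
Let $h(t)=2t^2+2(1-t)^2/(k-1)-1$. Comparing coefficients gives
$$(1+2\theta)(1-t)+h(t)-\frac t\lambda=\frac{2k}{k-1}(t-t_*)^2. \tag{3}$$

For $\theta=1/2$, (2) gives $\lambda=(1+t_*)/(2t_*)$, so $K(k,1/2)=2+1/t_*$. For $k=2$, we have $1/\lambda=(2t_*-1)(3-2t_*)$ and $1+2\theta=4t_*^2-1$, so $K(2,\theta)=4/(3-2t_*)$. These are the closed forms in Theorem 1.

### A.1 Lemmas

**Lemma 1.** *Let $\theta\in[1/2,1)$, take $k=C$ in (1), and define*
$$g(z)=\max\{2\theta\lambda(1-z),\ 1+\lambda(1-2z)\}.$$
*Every probability vector $p$ satisfies $\sum_yp_yg(p_y)\le K(C,\theta)(1-\max_yp_y)$.*

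*Proof.* Let $t=p_1$ be the largest entry and let $q=1-t$. The second branch of $g$ minus the first is decreasing in $z$. At $z=1/2$ it equals $1-\theta\lambda$, which is positive by (2). So the second branch applies to every $p_y$ with $y\ge2$.

If the first branch applies to $t$, the sum is at most $2\theta\lambda q+(1+\lambda)q=K(C,\theta)q$. Otherwise, since $|p|^2\ge t^2+q^2/(C-1)$, the sum equals
$$1-\lambda(2|p|^2-1)\le1-\lambda h(t)\le q+\lambda(1+2\theta)q,$$
where the last step is (3). ∎

**Lemma 2.** *Take $k=2$ and $\theta=0$ in (1), so that $\lambda=(5+4\sqrt2)/7$. For any $C$, define $\mu_y(p)=p_y-\max_{z\ne y}p_z$ and*
$$G(p,y)=\frac\lambda2|e_y-p|^2+\Big(1-\frac\lambda4(1+\mu_y(p))^2\Big)_+.$$
*Every probability vector $p$ satisfies $\sum_yp_yG(p,y)\le(1+\lambda)(1-\max_yp_y)$.*

*Proof.* Sort $p$ in decreasing order and put $t=p_1$, $q=1-t$ and $s=p_2\le q$. We have
$$\sum_yp_y|e_y-p|^2=2q-q^2-\sum_{y\ge2}p_y^2.$$
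For $y\ge2$, we have $1+\mu_y=q+p_y\le1$, so the expression inside the positive part is positive. Expanding, and using $\sum_{y\ge2}p_y^j\ge s^j$ for $j=2,3$, gives
$$\sum_yp_yG(p,y)-(1+\lambda)q\le t\Big(1-\frac\lambda4(1+t-s)^2\Big)_+-\frac\lambda4\{2q^2+q^3+2(1+q)s^2+s^3\}.$$
It therefore suffices to show, for $0\le s\le q$, that
$$F(s):=t(1+t-s)^2+2q^2+q^3+2(1+q)s^2+s^3\ge4t/\lambda.$$

Let $q_*=1-1/\sqrt2<0.3$. Direct calculation gives $F(q)=4(4t^2-5t+2)$. Together with (3), we obtain
$$F(q)-4t/\lambda=16(q-q_*)^2,\qquad F'(q)=3q^2+12q-4,\qquad F''\ge6+2q\ \text{ on }[0,q].$$
Note that $3q_*^2+12q_*-4<0$. If $q\le q_*$, then $F$ decreases on $[0,q]$, and the claim follows.

If $q>q_*$, then $F'(q)\le\beta:=(q-q_*)(13+3q)$. Taylor's theorem gives
$$F(s)\ge F(q)-\beta(q-s)+(3+q)(q-s)^2\ge F(q)-\frac{\beta^2}{4(3+q)}.$$
Finally, $(13+3q)^2\le64(3+q)$ on $[0,1]$, so the subtracted term is at most $16(q-q_*)^2$. ∎

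**Lemma 3.** *Let $V_1,\dots,V_J$ be functions of $(X,Y)$ with values in $[0,b]$. With probability at least $1-2Je^{-n\tau^2}$, every convex combination $V$ of them satisfies*
$$|\sqrt{\mathbb E_nV}-\sqrt{\mathbb EV}|\le\sqrt b\,\tau.$$

*Proof.* Scale so that $b=1$, and let $v=\mathbb EV_j$. By Hoeffding (1963, Theorem 1), $\mathbb P(\mathbb E_nV_j\ge x)\le e^{-n\,\mathrm{kl}(x,v)}$ for $x\ge v$, and likewise for the lower tail. Here $\mathrm{kl}$ is the Bernoulli relative entropy.

Relative entropy dominates squared Hellinger distance, so $\mathrm{kl}(x,v)\ge(\sqrt x-\sqrt v)^2$. A union bound gives the claim for $V_1,\dots,V_J$. The triangle inequality in a weighted Euclidean norm extends it to their convex combinations. ∎

The last lemma uses the offset symmetrization of Liang et al. (2015).

**Lemma 4.** *Let $U,\zeta$ be bounded functions of $(X,Y)$, and let $\zeta_u=\zeta\,1\{U\le u\}$. For every $\rho>0$,*
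$$\mathbb E\sup_u\big\{(\mathbb E_n-\mathbb E)\zeta_u-\rho(\mathbb E_n+\mathbb E)\zeta_u^2\big\}\le\frac1{\rho n}.$$

*Proof.* By Jensen's inequality, replace the population means by averages over an independent copy of the sample. The quadratic term is unchanged when an observation is exchanged with its copy. With independent uniform signs $\sigma_i$, the left side is therefore at most
$$\frac2n\,\mathbb E\sup_u\sum_i(\sigma_i\zeta_i-\rho\zeta_i^2)1\{U_i\le u\},$$
where $\zeta_i$ is the value of $\zeta$ at observation $i$.

Condition on the data and sort by $U_i$. The supremum is at most $\max_{0\le j\le n}S_j$, where $S_j=\sum_{i\le j}(\sigma_i\zeta_i-\rho\zeta_i^2)$. Since $\cosh x\le e^{x^2/2}$, the process $e^{2\rho S_j}$ is a supermartingale. The maximal inequality gives $\mathbb P(\max_jS_j\ge x)\le e^{-2\rho x}$, and so $\mathbb E\max_jS_j\le1/(2\rho)$. ∎

### A.2 Proof of Proposition 1

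Let $v$ be the weight of $f_2$. Then
$$\|f_w-f_0\|^2=4\gamma^2(1-v)^2+v^2/100,$$
which is at least $1/400$ when $v\ge1/2$.

At $x_1,x_3,x_4$, every ensemble reports the Bayes label. At $x_2$, the Bayes label is 2, and the ensemble gives class 1 the probability $\frac12+\gamma(1-2v)$. Hence $R_{0/1}(f_2)=0$, while $v<1/2$ implies $R_{0/1}(f_w)=\frac14\cdot2\gamma$.

By Pinsker's inequality, the excess cross-entropy is at least $1/400$ when $v\ge1/2$. At $v=0$ it is at most the mean $\chi^2$ divergence, which is $2\gamma^2/(\frac14-\gamma^2)<1/1000$. The sample space is finite and all probabilities lie in $[0.1,0.9]$, so the validation risk converges uniformly in $v$. Thus $\mathbb P(\hat v<1/2)\to1$. ∎

### A.3 Proof of Theorem 1

**Upper bound in (i).** Put $\psi(s)=\varphi'(s)/\varphi'(1/2)$. Then $\psi$ is decreasing, $s\psi(s)$ is nondecreasing, $\psi(1/2)=1$ and $\psi(1)=\theta$. In particular, $\theta\ge1/2$.

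For $z\in[0,1]$, the function $s\mapsto\psi(s)(z-s)$ is nonincreasing. It is therefore at least $\theta(z-1)$ everywhere, and at least $z-1/2$ when $s\le1/2$. With $g$ from Lemma 1, this gives
$$1\{s\le1/2\}\le g(z)+2\lambda\psi(s)(z-s).$$

The derivative of the validation risk at $\hat w$ in the direction of the $m$th vertex is nonnegative. That is, $\mathbb E_n[\psi(P_{\hat w})(P_m-P_{\hat w})]\le0$. Consequently,
$$\mathbb E_n1\{P_{\hat w}\le1/2\}\le\mathbb E_ng(P_m).$$

The events $\{P_w\le1/2\}$ are half-spaces in $(P_1,\dots,P_M)$. By the Vapnik–Chervonenkis theorem, their frequencies converge to their probabilities uniformly in $w$. Thus $\operatorname{err}(f_{\hat w})\le\mathbb Eg(P_m)+o_p(1)$. If $f_m$ is calibrated, conditioning on $f_m(X)$ and applying Lemma 1 gives $\mathbb Eg(P_m)\le K(C,\theta)\operatorname{err}(f_m)$.

The upper bound in (iii) is proved in Section A.4, which does not use this section.

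**Lower bounds.** Take $k=C$ for (i), and $k=2$ for (ii) and (iii). Until Step 4, only the labels $1,\dots,k$ are used, so the loss of $f_w$ is $\varphi(P_w)$. Zero probabilities are also allowed until that step.

Fix $0<K<K(k,\theta)$ and write $t=t_*$. Then $h(t)>0$. By (3), the ratio $(1+c)/(1-t+c)$ equals $K(k,\theta)$ at $c=h(t)/(1+2\theta)$. We can therefore choose $c$ with
$$(1+2\theta)c>h(t),\qquad\frac{1+c}{1-t+c}>K. \tag{4}$$
Let $\eta\in(0,1/2)$ be small and let $N\ge4$ be a large integer.

*Step 1: the accurate candidate.* Let $(Y,J)$ be uniform over ordered pairs of distinct labels. Let $v(s,j)$ be the vector with mass $s$ on $j$ and mass $(1-s)/(k-1)$ on each other label.

Independently of $(Y,J)$, draw one of the following four states. The listed masses are divided by their sum $\Lambda=1+c/\eta$.

| State | Mass | Output of $f_3$ |
|---|---|---|
| hard | $t$ | $v(t,Y)$ |
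| hard | $1-t$ | $v(t,J)$ |
| hard | $c$ | $v(1-\eta,J)$ |
| easy | $c(1-\eta)/\eta$ | $v(1-\eta,Y)$ |

Given the output $v(s,j)$, the label equals $j$ with probability $s$ and is otherwise uniform over the other labels. So $f_3$ is calibrated, with error
$$\epsilon=(1-t+c)/\Lambda.$$

*Step 2: two candidates whose average fails.* For $1\le i\le N$, put $d_i=i/N^2$. Define a probability measure by
$$\nu(\pm d_i)=(\tfrac12\pm d_i)/N.$$
Every atom has mass at least $\omega=(\frac12-\frac1N)/N$.

Construct a pair $(D_1,D_2)$ as follows. For each $i<N$, put mass $\omega$ on each of $(d_i,-d_{i+1})$ and $(-d_{i+1},d_i)$. The two resulting marginals are equal, and they use mass at most $\omega$ from each atom of $\nu$. Put the remaining mass of $\nu$ on the diagonal. The pair is exchangeable, both marginals equal $\nu$, and
$$\mathbb P(D_1+D_2<0)\ge2(N-1)\omega\ge1-3/N. \tag{5}$$

Draw this pair independently of everything else. For $m=1,2$, let $f_m$ output $e_Y$ in the easy state, and
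$$(\tfrac12+D_m)e_Y+(\tfrac12-D_m)e_J$$
in the hard states. The output $(\frac12+d)e_y+(\frac12-d)e_z$ arises from $(Y,J,D_m)=(y,z,d)$ or $(z,y,-d)$. The odds of these two cases are $\nu(d):\nu(-d)=(\frac12+d):(\frac12-d)$. Thus $f_1$ and $f_2$ are calibrated.

Define the feature $X_m$ to be the output of candidate $m$. Then $f_m=\mathbb P(Y=\cdot\mid X_m)$ for $m=1,2,3$.

*Step 3: the optimal weights.* Let $L(w)=\mathbb E\varphi(P_w)$, let $w^\circ=(\frac12,\frac12,0)$, and set
$$\Delta_m=\mathbb E[\varphi'(P_{w^\circ})(P_m-P_{w^\circ})].$$
Exchangeability gives $\Delta_1=\Delta_2=0$. In the easy state $P_{w^\circ}=1$, and in the hard states $|P_{w^\circ}-\frac12|\le1/N$. As $N\to\infty$,
$$\frac{\Lambda\Delta_3}{|\varphi'(1/2)|}\to\frac{1+c}2-t^2-\frac{(1-t)^2+c\eta}{k-1}+\theta c(1-\eta)=\frac{(1+2\theta)c-h(t)}2-c\eta\Big(\theta+\frac1{k-1}\Big).$$
By (4), we can fix $\eta$ small enough that $\Delta_3>0$ for all large $N$.

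Convexity gives $L(w)\ge L(w^\circ)+w_3\Delta_3$. So $w^\circ$ is a minimizer, and every minimizer has $w_3=0$. Since $\varphi$ is strictly convex and $\mathbb P(P_1\ne P_2)>0$, the minimizer is unique.

Let $E(w)=\mathbb P(P_w<\max_yf_{w,y}(X))$. This is a lower bound on the error under any handling of ties. By (4) and (5), we can fix $N$ so large that also
$$E(w^\circ)\ge(1-3/N)(1+c)/\Lambda>K\epsilon.$$
The support is finite, so $E(w)\ge E(w^\circ)$ on a relatively open neighborhood $O$ of $w^\circ$.

*Step 4: positivity and sampling.* With probability $\kappa$, independently of everything else, replace $Y$ by a uniform label in $\{1,\dots,C\}$. Now $f_0$ is bounded away from 0 and 1. The conditional law of the new label given $X_m$ has entries $(1-\kappa)f_{m,y}+\kappa/C$. Use these strictly positive predictors as the candidates.

This transformation preserves the order of the entries of every ensemble. The third candidate therefore has positive error at most $\epsilon+\kappa$, and every $w\in O$ has error at least $(1-\kappa)E(w^\circ)$.

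As $\kappa\to0$, the new population risk converges to $L$ uniformly on $\mathcal W$. For the unchanged labels this follows from continuity of $\ell$, because the original $P_w$ are bounded away from zero. For the replaced labels it follows from the growth bound in Condition 1(i).

Fix $\kappa>0$ so small that all minimizers of the new risk lie in $O$ and $(1-\kappa)E(w^\circ)>K(\epsilon+\kappa)$. For this fixed finite distribution, the validation risk converges uniformly to the population risk. Hence $\mathbb P(\hat w\in O)\to1$. ∎

### A.4 Proof of Theorem 2

We prove the bound with $K(C,1/2)$ for cross-entropy and with $K(2,0)$ for the Brier score. Each case applies Lemma 3 to at most $2M^2$ functions, so the failure probability is at most $4M^2e^{-n\tau^2}\le\delta$. Expectations involving $\hat w$ are over a fresh observation.

**Cross-entropy.** For any $0<\lambda\le(1+\sqrt2)/2$, let
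$$g(z)=\lambda(1-z)+(1-\lambda z)_+,\qquad\Gamma=\mathbb Eg(P_m).$$
The first-order condition is $\mathbb E_n[P_m/P_{\hat w}]\le1$. Since $1/s\ge1+4(1-s)^2$ on $(0,1]$, it implies
$$4\,\mathbb E_n[P_m(1-P_{\hat w})^2]\le\mathbb E_n(1-P_m).$$

The function $P_m(1-P_w)^2$ is a convex combination of the $M^2$ functions $P_m(1-P_j)(1-P_l)$, which take values in $[0,1]$. Apply Lemma 3 to these and to $1-P_m$. With $Q=4\mathbb E[P_m(1-P_{\hat w})^2]$ and $A=\mathbb E(1-P_m)$, we obtain $\sqrt Q\le\sqrt A+3\tau$.

For $s,z\in[0,1]$,
$$1\{s\le1/2\}\le(1-\lambda z)_++4\lambda z(1-s)^2.$$
Taking expectations and using $\lambda A\le\Gamma$ yields
$$\operatorname{err}(f_{\hat w})\le\Gamma+6\lambda\tau\sqrt A+9\lambda\tau^2\le(\sqrt\Gamma+3\sqrt\lambda\,\tau)^2. \tag{6}$$

Now take $\lambda$ from (1) with $k=C$ and $\theta=1/2$. Then $g$ is the function in Lemma 1, and its Lipschitz constant is at most $2\lambda<4$. Comparing $f_m$ with the calibrated $f^*$ gives
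$$\Gamma\le K(C,1/2)\operatorname{err}(f^*)+4\|f_m-f^*\|.$$

**Brier score.** Take $\lambda$ and $G$ from Lemma 2. Put $r_w=e_Y-f_w(X)$, $r_m=e_Y-f_m(X)$ and $\Gamma=\mathbb EG(f_m(X),Y)$.

If $f_w$ errs, some $z\ne Y$ has $f_{w,z}\ge f_{w,Y}$. Since $r_w-r_m/2=(e_Y+f_m)/2-f_w$, we then have
$$\langle r_w-r_m/2,\ e_Y-e_z\rangle\ge\tfrac12(1+\mu_Y(f_m))\ge0.$$
By Cauchy–Schwarz, $|r_w-r_m/2|^2\ge(1+\mu_Y(f_m))^2/8$ on this event. Also, $|r_w-r_m/2|^2=\langle r_w,r_w-r_m\rangle+|r_m|^2/4$. Therefore
$$1\{f_w\text{ errs}\}\le G(f_m(X),Y)+2\lambda\langle r_w,r_w-r_m\rangle. \tag{7}$$

Each $\langle r_j,r_l\rangle$ lies in $[0,2]$. Apply Lemma 3 to these $M^2$ functions and put $\sigma=\sqrt2\,\tau$. Define nonnegative numbers $x,y,z$ by
$$x^2=\mathbb E|r_{\hat w}|^2,\qquad y^2=\mathbb E\langle r_{\hat w},r_m\rangle,\qquad z^2=\mathbb E|r_m|^2.$$

The first-order condition $\mathbb E_n|r_{\hat w}|^2\le\mathbb E_n\langle r_{\hat w},r_m\rangle$ gives $x\le y+2\sigma$. Minimality of $\hat w$ gives $x\le z+2\sigma$. Hence $x^2-y^2\le4\sigma x\le4\sigma z+8\sigma^2$. By (7) and $\lambda z^2/2\le\Gamma$,
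$$\operatorname{err}(f_{\hat w})\le\Gamma+16\tau\sqrt{\lambda\Gamma}+32\lambda\tau^2\le(\sqrt\Gamma+8\sqrt\lambda\,\tau)^2,$$
and $8\sqrt\lambda<10$.

On the probability simplex, the two terms of $G(\cdot,y)$ have Lipschitz constants at most $\sqrt2\lambda$ and $\sqrt{2\lambda}$, whose sum is below 4. Lemma 2 now gives
$$\Gamma\le K(2,0)\operatorname{err}(f^*)+4\|f_m-f^*\|.$$
Taking $f^*=f_m$ also proves the upper bound in Theorem 1(iii). ∎

### A.5 Proof of Theorem 3

Let $Z=1\{Y=b\}-1\{Y=a\}$, and define
$$A(u)=\mathbb E[Z1\{U\le u\}],\qquad B(u)=\mathbb E[UZ1\{U\le u\}],\qquad V(u)=\mathbb E[U^21\{U\le u\}].$$
Denote their validation versions by $\hat A,\hat B,\hat V$. Exchanging two entries preserves $|f(X)|$, so
$$\operatorname{err}(f^u)=\operatorname{err}(f)-A(u),\qquad\|f^u-f_0\|^2=\|f-f_0\|^2-2B(u),\qquad\|f^u-f\|^2=2V(u).$$
The threshold $\hat u$ maximizes $\hat A$ over all real $u$.

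**Accuracy.** Apply Lemma 4 with $\zeta=Z$ and $\rho=(2n)^{-1/2}$. For every fixed $u$,
$$A(u)\le\mathbb E\hat A(\hat u)\le\mathbb EA(\hat u)+2\sqrt{2/n}.$$
The thresholds $u=-1$ and $u=1$ reproduce the labels of $f$ and $f'$. This proves the first inequality.

**Squared error.** Since $U=\int_0^11\{s<U\}\,ds$, maximality of $\hat u$ gives
$$\hat B(\hat u)=\int_0^{\max(\hat u,0)}\{\hat A(\hat u)-\hat A(s)\}\,ds\ge0.$$
Let $x=(\mathbb E\|\tilde f-f_0\|^2)^{1/2}$ and $r=\|f-f_0\|$. Lemma 4 with $\zeta=UZ$ shows that, for every $\rho>0$,
$$x^2-r^2\le2\,\mathbb E[(\hat B-B)(\hat u)]\le2\rho\,\mathbb E[(\hat V+V)(\hat u)]+\frac2{\rho n}.$$

Apply Lemma 4 again with $\zeta=U^2$ and $\rho=1/3$. Since $U^4\le U^2$, it gives $\mathbb E\hat V(\hat u)\le2\mathbb EV(\hat u)+9/(2n)$. The triangle inequality gives $2\mathbb EV(\hat u)\le(x+r)^2$. Therefore
$$x^2-r^2\le\rho\Big\{3(x+r)^2+\frac9n\Big\}+\frac2{\rho n}\qquad\text{for all }\rho>0.$$

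If $x+r<3/\sqrt n$, the claim is immediate. Otherwise the term in braces is at most $4(x+r)^2$. Minimizing over $\rho$ and dividing by $x+r$ gives $x-r\le\sqrt{32/n}<6/\sqrt n$. ∎

### A.6 Proof of Corollaries

**Corollary 1.** Use (6) with $\lambda=(1+\sqrt2)/2$, so that $1+2\lambda=2+\sqrt2=2\sqrt2\lambda$. We claim that $tg(t)\le\lambda(1-t)$ on $[0,1]$. This is clear when $\lambda t\ge1$. Otherwise the right side minus the left equals $\lambda(\sqrt2t-1)^2$.

Since $0\le g\le1+\lambda$,
$$\alpha g(T)-\lambda(1-\alpha)=\{Tg(T)-\lambda(1-T)\}+(\alpha-T)(g(T)+\lambda)\le(1+2\lambda)(\alpha-T)_+.$$
When $f_m$ is correct, $P_m=T$. Hence
$$\Gamma\le\mathbb E[\alpha g(T)+(1+\lambda)(1-\alpha)]\le(2+\sqrt2)\{\operatorname{err}(f_m)+\mathbb E(\alpha-T)_+\}.\qquad∎$$

**Corollary 2.** Each validation error rate is sub-Gaussian about its mean, with variance proxy $1/(4n)$. The expected largest of the $M$ downward deviations is therefore at most $\sqrt{\log(M)/(2n)}$. It follows that
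$$\mathbb E\operatorname{err}(f')\le\min_m\operatorname{err}(f_m)+\sqrt{\frac{\log M}{2n}}.$$
Apply Theorem 3 conditionally on $\mathcal D_1$, and subtract $\operatorname{err}(f_0)$ from both sides of its first inequality. ∎
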